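\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathrm{E}_{\mathrm{walk}}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\e}{\mathbf{e}}
\spnewtheorem*{informal}{Theorem}{\bfseries}{\itshape}

\title{Trust from an Informed Minority: Error Bounds for All Equilibria of Trustworthy Reputation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Trust from an Informed Minority}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Trustworthy Reputation (TRep) game of Drineas, Nema, Ostrovsky and Zikas, $n$ users endorse servers and one another, and PageRank determines both the rewards and the reputation scores. Their main theorem says that if all users know how trustworthy the servers are, then the unique Nash equilibrium decodes to the true ratios. We extend this theorem to the case where only $k\ge2$ users are informed. The other users have arbitrary information under a common prior, and the mechanism is not told who is who. As in the formulas of the original analysis, rewards are computed from walks that stop at the first server they reach.

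For restart probability $\alpha\ge 1/k$, every equilibrium, including every coarse correlated one, has mean squared Hellinger error
\[
O\Big(\big(1-\tfrac kn\big)\big(\alpha+\tfrac1{\sqrt k}+\tfrac{1+\ln(1/\alpha)}{\alpha n}\big)\Big),
\]
where states are weighted by their total trustworthiness. This is zero for $k=n$. For $\alpha=k^{-1/2}$ it tends to zero as $k$ grows, however many other users and servers there are. For coarse correlated equilibria, $k\ge25$ and large $n$, it is optimal up to a constant factor. We also give bounds for Byzantine users and for private noisy beliefs. Finally, two informed users suffice if $\alpha\ll1/n$ and each of them is truthful or responds optimally to the realized endorsements.
\end{abstract}

\section{Introduction}

A Proof-of-Reputation blockchain~\cite{KOZ} draws its committees according to scores that are meant to reflect how likely each server is to follow the protocol. These scores have to come from the users, who need a reason to report what they know. Drineas, Nema, Ostrovsky and Zikas~\cite{DNOZ} supplied one with their TRep game. Each user posts weighted endorsements of servers and of other users. A server that behaves correctly releases a reward, which the users split according to their Personalized PageRank contributions to it. The scores are the servers' PageRanks.

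The main theorem of~\cite{DNOZ} assumes that every user knows the vector $R$ of trustworthiness scores. The game then has a unique Nash equilibrium, and its scores are proportional to $R$. Two extensions are given. In the first, only some users know $R$, but the mechanism knows who they are and forbids the rest to endorse servers. In the second, all users share a single noisy estimate of $R$, and the analysis concerns the truthful profile alone. The effect of misinformed users is left open.

On a permissionless chain most users know little about the servers, some are malicious, and the protocol has no list of experts. This suggests the following question.
\begin{quote}
If only a small minority is informed and everyone may endorse anything, do the equilibria of the TRep game still reveal how trustworthy the servers are?
\end{quote}

\subsection{Our Contributions}

We show that they do, up to an error that depends on the \emph{number} of informed users and on the restart probability $\alpha$, which the designer chooses. The informed \emph{fraction} may be arbitrarily small. We use the actions, rewards and decoder of~\cite{DNOZ}, with contributions read as in the formulas of that paper (Remark~\ref{rem:reading}). Rational users have a common prior, so they know who is informed. The mechanism uses nothing about this prior. Error means the mean squared Hellinger distance between the scores and the normalized $R$, with states weighted by $\sum_jR_j$.

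\begin{itemize}
\item \textbf{An informed minority.} Theorem~\ref{thm:main} bounds the error of every approximate coarse correlated equilibrium with $k\ge2$ informed users and $b$ Byzantine users. The main theorem of~\cite{DNOZ} is the case of exact Nash equilibria with $k=n$.
\item \textbf{Two informed users.} Suppose that each informed user is truthful or responds optimally to the realized endorsements. Then, in an exact equilibrium without Byzantine users, the error is at most $16\alpha(n-k)/(k-1)$ (Theorem~\ref{thm:two}).
\item \textbf{Private noisy beliefs.} When nobody knows $R$, every equilibrium is as accurate as the average belief of any group of $k$ rational users whose beliefs have bounded disagreement. This holds up to a factor $6$ and explicit additive terms (Theorem~\ref{thm:noisy}). For a shared noisy belief we also bound the gain from lying in terms of the noise, as conjectured in~\cite{DNOZ} (Proposition~\ref{prop:truth}).
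\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} shows that the term $\alpha(1-k/n)$ is needed even for pure Bayes--Nash equilibria, that the term $k^{-1/2}$ is needed for coarse correlated equilibria, and that one informed user is not enough.
\end{itemize}

\subsection{Related Work}

We know of no analysis of TRep games other than~\cite{DNOZ}. If users may endorse only servers, the game is a lottery Blotto game, whose proportional equilibrium goes back to Friedman~\cite{Fri}. That game is socially concave in the sense of Even-Dar, Mansour and Nadav~\cite{EMN}, apart from its discontinuity at zero. Ghosh~\cite{Gho} proves uniqueness and convergence results for it, and Sandomirskiy and Wincelberg~\cite{SW} study uniqueness of coarse correlated equilibria in contests. Our method of adding up the gains from prescribed deviations comes from this literature and from smoothness arguments~\cite{Rou}. The server-only game is also a parimutuel market, where private information is known to bias the odds~\cite{OS}. In such a market, however, $k$ users control only a $k/n$ fraction of the bets. Our results depend on the edges between users.

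The closest idea is due to G\^arleanu and Pedersen~\cite{GP}, who build on Grossman and Stiglitz~\cite{GS}. In their asset market, prices become efficient as the cost of finding an informed manager vanishes. The restart probability plays the part of that cost here. Our setting differs in having finitely many strategic users, arbitrary information, and delegation along arbitrary paths and cycles.

Damped transitive delegation is the viscous democracy of Boldi et al.~\cite{BBCV}, and Zhang and Grossi~\cite{ZG} study the accuracy of equilibria with weighted delegations in voting. The fact that a node cannot affect the probability that a PageRank walk hits it was used by Hopcroft and Sheldon~\cite{HS}. It underlies Lemma~\ref{lem:walk}(a).

\section{Preliminaries}

For a nonnegative vector $v$, let $|v|=\sum_jv_j$ and $\Nm(v)=v/|v|$, with $\Nm(0)$ uniform. We write $\e_j$ for the $j$th unit vector and set $0/0=0$. For nonnegative vectors, let
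\[
H(v,v')=\big\|\sqrt v-\sqrt{v'}\big\|_2,\qquad \chi^2(v\|v')=\sum_j\frac{(v_j-v'_j)^2}{v'_j}.
\]
The Hellinger distance $H$ is a metric. Comparing coordinates shows that $H^2(v,v')$ is at most $\|v-v'\|_1$ and at most $\chi^2(v\|v')$. For probability vectors, $H^2(v,v')=2-2\sum_j\sqrt{v_jv'_j}\le2$.

\begin{lemma}\label{lem:hel}
Let $p,q$ be probability vectors, and let $v\ge0$ satisfy $v_j>0$ whenever $p_jq_j>0$. Then
\[
H(p,v)\le H(p,q)+\Big(\sum_j\frac{p_jq_j}{v_j}+|v|-2+H^2(p,q)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $g_j=\sqrt{p_jq_j}$. This lies between $p_j$ and $q_j$, so $H(p,g)\le H(p,q)$. The expression in parentheses equals $\chi^2(g\|v)\ge H^2(g,v)$. \qed
\end{proof}

\subsection{PageRank and Contribution}

There are $n\ge2$ users and $m\ge2$ servers. Fix $\alpha\in(0,1)$ and put
\[
\beta=1-\alpha,\qquad \lambda=\frac{1+\ln(1/\alpha)}{\alpha}.
\]
An \emph{action} of user $i$ is a probability vector $(s_i,w_i)$, where $s_{ij}$ is her endorsement of server $j$ and $w_{il}$ is her endorsement of user $l$. To \emph{post} a distribution $y$ on the servers is to play $(y,0)$.

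A profile of actions defines a \emph{walk}. At user $i$ the walk picks an edge according to $(s_i,w_i)$. If the edge leads to a server, the walk ends there. If it leads to a user, the walk is \emph{lost} with probability $\alpha$ and otherwise moves to that user. Let $x_{ij}$ be the probability that the walk from $i$ ends at server $j$. Thus $x_i=s_i+\beta\sum_lw_{il}x_l$. Define
\[
S=\sum_ix_i,\qquad \phi_{ij}=\frac{x_{ij}}{S_j},\qquad \rho=\Nm(S).
\]
We call $\phi_{ij}$ the \emph{share} (relative contribution) of user $i$ in server $j$.

The vector $\rho$ is the output of the PageRank decoder of~\cite{DNOZ}. Indeed, in their chain both restarts and servers lead to a uniform user. With $W=(w_{il})$, the ranks of the users are therefore proportional to $\mathbf 1^{\top}(I-\beta W)^{-1}$, and those of the servers to $S$.

\begin{remark}\label{rem:reading}
The contribution of $i$ to $j$ is here $\beta x_{ij}$, the probability that a PageRank surfer from $i$ reaches $j$ before any other server and before restarting. For a user who endorses only servers it equals $(1-\alpha)s_{ij}$. This is the formula in~\cite[Section~6]{DNOZ}, and it gives the utility used in~\cite[Sections~5 and~7]{DNOZ}. The verbal definition in that paper could also be read as letting the personalized walk continue from a server to a uniform user. That reading does not give those formulas, and we make no claim about it.
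\end{remark}

Let $h_{li}$ be the probability that the walk from $l$ visits $i$, so that $h_{ii}=1$. Put $c_i=\sum_lh_{li}$ and $\gamma_i=c_i/n$. Let $Y_{ij}$ be the sum over $l$ of the probability that the walk from $l$ ends at $j$ without visiting $i$.

\begin{lemma}\label{lem:walk}
The following hold for every profile.
\begin{enumerate}
\item[(a)] The quantities $h_{li}$, $c_i$ and $Y_i$ do not depend on the action of $i$, and $S=c_ix_i+Y_i$. Hence, with the other actions fixed, $\phi_{ij}$ is nondecreasing in $x_{ij}$.
\item[(b)] $\sum_ic_i\le n/\alpha$.
\item[(c)] $\sum_{i\ne a}h_{ai}x_{ij}\le(\lambda-1/\alpha)x_{aj}+\alpha S_j$ for every user $a$ and server $j$.
\item[(d)] With the other actions fixed, $x_i=g_i/(1-r_i)$, where $g_i\ge0$ and $r_i\in[0,\beta]$ are linear in the action of $i$. Every action can be replaced by one with $w_{ii}=0$ without decreasing any $x_{ij}$.
\end{enumerate}
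\end{lemma}
\begin{proof}
For (a), split each walk at its first visit to $i$. For (b), a walk makes at least $\tau$ moves between users with probability at most $\beta^\tau$. It therefore visits at most $1/\alpha$ users on average.

For (c), let $\ell=\lfloor\ln(1/\alpha)/\alpha\rfloor$, so that $\beta^{\ell+1}\le\alpha$. Let $P_\tau(i)$ be the probability that the walk from $a$ is at $i$ after $\tau$ moves. Then $h_{ai}\le\sum_{\tau=1}^{\ell}P_\tau(i)+\alpha$ for $i\ne a$. Moreover $\sum_iP_\tau(i)x_{ij}\le x_{aj}$ for each $\tau$.

For (d), let $r_i$ be the probability that the walk from $i$ returns to $i$, and let $g_{ij}$ be the probability that it ends at $j$ without returning. If $w_{ii}=1$, then $x_i=0$. Otherwise, deleting the loop and renormalizing changes $x_i$ to $g_i/(1-r_i-\alpha w_{ii})$. \qed
\end{proof}

The \emph{uniform walk} starts at a uniformly random user. Let $J\in\{0,\dots,m\}$ be its endpoint, with $J=0$ if it is lost, and let $\sigma$ be the law of $J$. Distributions on the servers are extended by a zero in coordinate $0$. Since $\rho_j\ge S_j/n=\sigma_j$ for $j\ge1$, every distribution $p$ on the servers satisfies
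\begin{equation}\label{eq:rho}
H(p,\rho)\le H(p,\sigma).
\end{equation}

\section{Technical Overview}

Write $p=\Nm(R)$. We compare two estimates of what the informed users earn.

\paragraph{Informed users cannot earn much more than the average.}
A user who endorses all users equally receives a $\beta/n$ share of every endorsed server, whatever the others do. This is enough when most users are informed. When few are, we let a user direct part of her weight to the informed ones, which copies their portfolio at a discount $\beta$. Copying has two side effects. The copier brings her own followers, who dilute the portfolio. She may also lie on the paths by which the informed users reach the servers. Parts (b) and (c) of Lemma~\ref{lem:walk} control these effects on average over the copier.

\paragraph{Wrong scores let informed users earn more.}
A user who switches to posting $p$ earns $(1+\chi^2)/n$ of the total reward. The divergence here is that of the graph \emph{after} the switch, and it can be tiny even if the current scores are wrong. This happens when nearly all walks pass through her, which in a graph with long chains or cycles can be true of many users at once. We show that walks which visit many informed users are often lost, and that lost walks also raise the profit from switching.

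\begin{informal}[informal]
Suppose that $k\ge2$ users know $R$, that all users are rational, and that $\alpha\ge1/k$. Then every equilibrium has error $O\big((1-k/n)(\alpha+k^{-1/2}+\lambda/n)\big)$.
\end{informal}

Edges between users are essential for this. Without them, in a Bayes--Nash equilibrium where the other users know nothing, $\rho$ is within $\ell_1$-distance $2k/n$ of a vector that is independent of $R$.

\paragraph{Noisy beliefs.}
If nobody knows $p$, we let each member of a group switch to her own estimate. The Cauchy--Schwarz inequality merges these deviations into one bet on the average estimate, which no single user knows.

\begin{informal}[informal]
Suppose that all users are rational, and that $k$ of them hold estimates of $p$ that agree up to a constant factor in each coordinate. Then the error of every equilibrium is at most six times that of their average estimate, plus $O\big(\alpha(1-k/n)+1/(\alpha k)+\lambda/n\big)$.
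\end{informal}

\section{TRep Games with Arbitrary Beliefs}

Nature draws a nonzero $R\in[0,1]^m$ and types $T_1,\dots,T_n$ from a prior. After the users act, server $j$ behaves correctly with probability $R_j$, in which case user $i$ is paid $\phi_{ij}$. Given $R$ and the profile, her expected utility is $|R|u_i$, where
\[
u_i=\sum_jp_j\phi_{ij},\qquad p=\Nm(R).
\]
Note that $\sum_iu_i\le1$. We write $\E_0$ for ordinary expectation and
\[
\E X=\E_0\big[|R|X\big]\big/\E_0|R|,
\]
so that user $i$ maximizes $\E u_i$. The two expectations agree if $|R|$ is constant. If $|R|\ge r_0m$ always, then $\E_0X\le\E X/r_0$ for $X\ge0$.

\begin{definition}\label{def:eq}
Let $B$ be a set of $b$ \emph{Byzantine} users, and let $\eta\ge0$. An \emph{$\eta$-equilibrium} is a joint law of $R$, the types and the actions that extends the prior and has the following property. No user $i\notin B$ can increase $n\,\E u_i$ by more than $\eta$ by replacing her action with a measurable function of $T_i$, all other actions being unchanged. An \emph{equilibrium} is the case $b=\eta=0$. The \emph{error} is $\E H^2(p,\rho)$.
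\end{definition}

This is a coarse correlated notion, in which the correlation may involve $R$. It includes all pure and mixed Bayes--Nash equilibria. Nothing is assumed of the users in $B$, so they may also be users with mistaken priors.

A small error preserves ratios, which is the guarantee sought in~\cite{DNOZ}. For $\epsilon\in(0,1)$, the servers with $|\sqrt{\rho_j/p_j}-1|>\epsilon$ have total $p$-mass at most $H^2(p,\rho)/\epsilon^2$. For any two other servers in the support of $p$, the ratio $\rho_j/\rho_{j'}$ is within a factor $(\frac{1+\epsilon}{1-\epsilon})^2$ of $R_j/R_{j'}$.

The following is proved in Appendix~\ref{app:exist}.

\begin{proposition}\label{prop:exist}
Suppose that the type spaces are finite, and fix the actions of the users in $B$ as functions of $R$ and the types. For every $\eta>0$ there is an $\eta$-equilibrium in which the other users play independent mixed strategies depending only on their own types.
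\end{proposition}

\subsection{How Much Can a Group Earn?}

From now on $K$ is a set of $k\ge1$ users disjoint from $B$, and $F$ is the set of users in neither $K$ nor $B$. Put
\[
\mu=1-\frac kn,\qquad A=\alpha+\frac bn+\eta,\qquad G=\sqrt{\frac{A}{\alpha k}},
\]
\[
\Delta=\frac bn+\eta+\mu\Big(\alpha+G+\frac\lambda n\Big).
\]
If $b=\eta=0$, then $G=k^{-1/2}$. In general $k^{-1/2}\le G\le A+1/(\alpha k)$. The \emph{excess} of $K$ is
\[
\Gamma=\frac nk\sum_{a\in K}\E u_a-1.
\]

\begin{lemma}\label{lem:excess}
Suppose that the users in $F$ satisfy the condition of Definition~\ref{def:eq}. Then:
\begin{enumerate}
\item[(a)] $k\Gamma\le b+(n-k)(\alpha+\eta)$.
\item[(b)] If $\Delta\le1/16$, then $\Gamma\le48\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta\in[0,1]$ and $\xi\in(0,1)$. Let a user $i\in F$ deviate by spreading weight $\xi$ evenly over the servers, weight $(1-\xi)\theta$ evenly over $K$, and the rest evenly over all $n$ users. Fix a profile and a server $j$. Put $f=\sum_{a\in K}\phi_{aj}$, and mark quantities after the deviation with a prime. Since $S'_j>0$, we may divide the equation for $x'_{ij}$ by $S'_j$ to get
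\begin{equation}\label{eq:copy}
\phi'_{ij}\ge\beta(1-\xi)\Big(\frac{1-\theta}n+\frac\theta kf'\Big).
\end{equation}

Taking $\theta=0$ and $\xi\to0$ shows that $n\E u_i\ge1-\alpha-\eta$ for $i\in F$. Hence $k(1+\Gamma)\le n-|F|(1-\alpha-\eta)$, which gives (a).

If $k\ge n/2$, then (a) gives $\Gamma\le2\Delta$. For (b) we may therefore assume that $\mu>1/2$ and $\Gamma\ge0$. Then
\begin{equation}\label{eq:small}
A+G+\lambda/n\le2\Delta\le1/8,
\end{equation}
and in particular $|F|\ge n/4$.

Put $h_i=\sum_{a\in K}h_{ai}$ and $\zeta=f-h_i\phi_{ij}$. The total probability that walks from $K$ end at $j$ without visiting $i$ is $\zeta S_j$, and the deviation does not change it. So $0\le\zeta\le f$, and
\[
f'\ge\frac{\zeta S_j}{S'_j}\ge\frac{\zeta Y_{ij}}{S'_j}=\zeta(1-c_i\phi'_{ij}).
\]
Let $\omega=\theta/k+1/n$. We claim that
\begin{equation}\label{eq:copy2}
\phi'_{ij}\ge\beta(1-\xi)\Big(\frac{1-\theta}n+\frac\theta k\big(f-h_i\phi_{ij}-c_i\omega f\big)\Big).
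\end{equation}
If $\phi'_{ij}\ge\omega$, this holds because the right side is at most $\omega$. Otherwise $f'\ge\zeta-c_i\omega f$, and it follows from~\eqref{eq:copy}.

Put $D=\theta/(\alpha k)+\lambda/n$. By parts (c) and (b) of Lemma~\ref{lem:walk},
\[
\sum_{i\in F}\big(h_i\phi_{ij}+c_i\omega f\big)\le\Big(\lambda-\frac1\alpha\Big)f+k\alpha+\frac{n\omega}\alpha f=nDf+k\alpha.
\]
Multiply~\eqref{eq:copy2} by $np_j$, sum over $j$, take expectations and average over $i\in F$. Letting $\xi\to0$ and using the equilibrium condition together with $n/|F|\le4$, we obtain
\[
\frac n{|F|}\sum_{i\in F}\E u_i+\eta\ \ge\ \beta\Big(1-\theta+\theta\big((1-4D)(1+\Gamma)-4\alpha\big)\Big).
\]
Since $\Gamma\ge0$, the left side is at most $(n-k)/|F|+\eta\le1+4b/n+\eta$. Dividing by $\beta\ge1/2$ gives
\[
\theta\big((1-4D)\Gamma-4D-4\alpha\big)\le8A.
\]
Choose $\theta=\min\{1,\sqrt{A\alpha k}\}$. Then $A/\theta\le A+G$ and $D\le G+\lambda/n\le1/8$. By~\eqref{eq:small},
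\[
\Gamma\le16A/\theta+8D+8\alpha\le24(A+G+\lambda/n)\le48\Delta,
\]
as required. \qed
\end{proof}

\section{Perfect Information for a Minority}

Call a user \emph{informed} if her type determines $p$. Fix $p$ and a profile, and let $u^*_a$ be the value of $u_a$ after user $a$ switches to posting $p$. Let $v_a$ be the law of $J$ after this switch. By Lemma~\ref{lem:walk}(a), $v_{aj}=(c_ap_j+Y_{aj})/n$ for $j\ge1$. Therefore
\begin{equation}\label{eq:chi}
nu_a^*=\sum_j\frac{p_j^2}{v_{aj}}=1+\chi^2(p\|v_a).
\end{equation}
The next lemma relates these divergences to the error before the switch.

\begin{lemma}\label{lem:detect}
Let $k\ge2$ and $Q=\frac nk\sum_{a\in K}u_a^*-1$. For every $p$ and every profile, $Q\ge0$ and
\[
H^2(p,\rho)\le32\Big(1+\frac4{\alpha k}\Big)Q+\frac{64\mu}k.
\]
If $k=n$ and $Q=0$, then every user posts $p$.
\end{lemma}
\begin{proof}
In this proof, probabilities and the expectation $\Ew$ refer to the uniform walk in the original profile. Let $M$ be the number of distinct members of $K$ that it visits. The law $v_a$ arises by replacing $J$ with a fresh sample from $p$ whenever the walk visits $a$. Hence
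\[
\bar v:=\frac1k\sum_{a\in K}v_a=\Ew\Big[\frac Mk\,p+\Big(1-\frac Mk\Big)\e_J\Big].
\]
By~\eqref{eq:chi} and convexity, $Q\ge\chi^2(p\|\bar v)$. In particular $Q\ge H^2(p,\bar v)$. Since $p_0=0$, also $Q\ge\bar v_0$.

Let $1\le d\le k-1$. If $M>d$, then the walk picks an edge to a user at some time when it has visited exactly $d$ members of $K$. The first time it picks such an edge, it is lost with probability $\alpha$. Thus $\Pr[J=0,\,M=d]\ge\alpha\Pr[M>d]$, and
\[
Q\ge\bar v_0\ge\alpha\sum_{d=1}^{k-1}\Big(1-\frac dk\Big)\Pr[M>d]\ge\frac\alpha2\sum_{d=1}^{k-1}\Pr[M>d].
\]
The last step is Chebyshev's sum inequality: both factors are nonincreasing in $d$, and the first has mean $1/2$. The last sum is $\Ew\max\{M-1,0\}$. Since $\Pr[M=0]\le\mu$, we get $\Ew|M-1|\le\mu+2Q/\alpha$.

Let $\tilde\sigma=p/k+(1-1/k)\sigma$. Then $\bar v-\tilde\sigma=\frac1k\Ew[(M-1)(p-\e_J)]$, so
\[
H^2(\bar v,\tilde\sigma)\le\|\bar v-\tilde\sigma\|_1\le\frac2k\Big(\mu+\frac{2Q}\alpha\Big).
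\]
In each coordinate, $|p_j-\tilde\sigma_j|\ge|p_j-\sigma_j|/2$ and $\sqrt{p_j}+\sqrt{\tilde\sigma_j}\le2(\sqrt{p_j}+\sqrt{\sigma_j})$. Hence $H(p,\sigma)\le4H(p,\tilde\sigma)$. With~\eqref{eq:rho} this gives
\[
H^2(p,\rho)\le32H^2(p,\bar v)+32H^2(\bar v,\tilde\sigma),
\]
and the inequality follows.

Finally, suppose that $k=n$ and $Q=0$. Then $v_a=p$ for all $a$. If $w_l\ne0$ for some $l$, then $v_{a0}>0$ for $a\ne l$, which is impossible. So nobody endorses a user, and $v_a=p$ reads $S-s_a=(n-1)p$. All the $s_a$ are therefore equal, and equal to $p$. \qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let the prior be arbitrary, and let $K$ consist of $k\ge2$ informed users outside $B$. Every $\eta$-equilibrium satisfies
\[
\E H^2(p,\rho)\le C\Big(1+\frac1{\alpha k}\Big)\Delta,
\]
where $C=6400$. In particular, if $\alpha\ge1/k$, every equilibrium satisfies
\[
\E H^2(p,\rho)\le2C\Big(1-\frac kn\Big)\Big(\alpha+\frac1{\sqrt k}+\frac{1+\ln(1/\alpha)}{\alpha n}\Big).
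\]
If $k=n$, then for every $\alpha$ there is exactly one equilibrium, and in it every user posts $p$.
\end{theorem}
\begin{proof}
If $\Delta>1/16$, the bound follows from $H^2\le2$. Otherwise, posting $p$ is an available deviation for each $a\in K$, so Lemma~\ref{lem:excess}(b) gives $\E Q\le\Gamma+\eta\le49\Delta$. Also $\mu/k\le\mu G\le\Delta$. Taking expectations in Lemma~\ref{lem:detect} proves the bound.

If $k=n$ and $b=\eta=0$, then $\Delta=0$. Hence $Q=0$ almost surely, and everyone posts $p$. Conversely, against this profile a user obtains $\sum_jp_j\psi(x_{ij}/p_j)$, where $\psi(z)=z/(z+n-1)$ and the sum is over the support of $p$. By Jensen's inequality this is at most $\psi(1)=1/n$, which posting $p$ achieves. \qed
\end{proof}

We have not optimized the constant. With $\alpha=k^{-1/2}$, the error of every equilibrium is $O(k^{-1/2}\log k)$ for all $n\ge k$ and all $m$. The term $b/n$ cannot be avoided, since the Byzantine users can give a score of $b/n$ to a server with $R_j=0$.

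\section{Hierarchical Information: Two Informed Users}

Theorem~\ref{thm:main} allows the informed users to be ignorant of what everyone else does. If they can anticipate it, or are simply truthful, then two of them are enough.

\begin{theorem}\label{thm:two}
Let $k\ge2$. Suppose that almost surely each $a\in K$ either posts $p$ or plays an action that maximizes $u_a$ given $p$ and the realized actions of the others. Suppose also that the users in $F$ satisfy the condition of Definition~\ref{def:eq}. Then
\[
\E H^2(p,\rho)\le\frac{16\big(b+(n-k)(\alpha+\eta)\big)}{k-1}.
\]
\end{theorem}

With finite type spaces, the hypothesis holds in every pure Bayes--Nash equilibrium in which the members of $K$ know $R$ and all types. An example is a system whose newcomers see only public data. The proof uses only part (a) of Lemma~\ref{lem:excess}, whose deviation requires no knowledge of $K$.

\begin{proof}
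Fix $p$ and a profile satisfying the hypothesis. By~\eqref{eq:chi}, each $a\in K$ has $nu_a\ge nu_a^*\ge1$.

We first show that $w_a=0$ for all $a\in K$. This is clear if $a$ posts $p$, so let $a$ be a maximizer. Suppose that $Y_{aj}>0$ for some $j$ with $p_j>0$. If $w_a\ne0$, then $|x_a|<1$, and posting $x_a+(1-|x_a|)\e_j$ is strictly better. So $w_a=0$ in this case.

Suppose instead that $Y_a$ vanishes on the support of $p$. Then no other user directly endorses a server in the support. Since $u_a>0$, user $a$ directly endorses such a server $j$. Another member $a'$ of $K$ is not posting $p$, so she is a maximizer with $Y_{a'j}>0$. By the first case $w_{a'}=0$. Then $u_{a'}=0$, a contradiction.

It follows that no walk visits two members of $K$, so $\sum_{a\in K}\gamma_a\le1$. At least $k-1$ members thus have $\gamma_a\le1/2$. Fix one of them, and let $q$ be the law of $J$ given that the uniform walk avoids $a$. Then
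\[
\sigma=\gamma_as_a+(1-\gamma_a)q,\qquad v_a=\gamma_ap+(1-\gamma_a)q.
\]
The first identity gives $\gamma_anu_a+(1-\gamma_a)\sum_jp_jq_j/\sigma_j\le1$. Hence $\sum_jp_jq_j/\sigma_j\le1$, and Lemma~\ref{lem:hel} gives $H(p,\sigma)\le2H(p,q)$. The second identity, with $v_{aj}\le(\sqrt{p_j}+\sqrt{q_j})^2$, gives
\[
nu_a-1\ge\chi^2(p\|v_a)=(1-\gamma_a)^2\sum_j\frac{(p_j-q_j)^2}{v_{aj}}\ge\frac14H^2(p,q).
\]
By~\eqref{eq:rho}, $H^2(p,\rho)\le16(nu_a-1)$. Since $nu_a\ge1$ for all members of $K$, summing yields $(k-1)\E H^2(p,\rho)\le16k\Gamma$. Now apply Lemma~\ref{lem:excess}(a). \qed
\end{proof}

\section{Private Noisy Information About Nature}

We now drop the assumption that anyone knows $p$. For $a\in K$, let $y_a$ be any distribution on the servers that is a measurable function of $T_a$, and put $\bar y=\frac1k\sum_{a\in K}y_a$. These estimates appear only in the analysis, so the next theorem holds for all choices of $K$ and $(y_a)$ at once.

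\begin{theorem}\label{thm:noisy}
For every prior, every $\eta$-equilibrium satisfies
\begin{equation}\label{eq:indiv}
\E H^2(p,\rho)\le\frac6k\sum_{a\in K}\E H^2(p,y_a)+\frac6{\alpha k}+147\Delta.
\end{equation}
If almost surely $\sum_jy_{aj}^2/\bar y_j\le\kappa$ for all $a\in K$, then also
\begin{equation}\label{eq:pool}
\E H^2(p,\rho)\le6\,\E H^2(p,\bar y)+\frac{6\kappa}{\alpha k}+147\Delta.
\end{equation}
\end{theorem}
\begin{proof}
As before we may assume that $\Delta\le1/16$. Fix $p$, the types and the profile. Let $u_a^\circ$ be the value of $u_a$ after $a$ switches to posting $y_a$, and put
\[
Q^\circ=\frac nk\sum_{a\in K}u_a^\circ-1,\qquad z_j=\frac1k\sum_{a\in K}\frac{\gamma_ay_{aj}^2}{\bar y_j}.
\]
Using $Y_{aj}/n\le\rho_j$, and then the Cauchy--Schwarz inequality over $a$, we get
\[
1+Q^\circ\ge\sum_jp_j\cdot\frac1k\sum_{a\in K}\frac{y_{aj}}{\gamma_ay_{aj}+\rho_j}\ge\sum_j\frac{p_j\bar y_j}{\rho_j+z_j}.
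\]
Apply Lemma~\ref{lem:hel} with $q=\bar y$ and $v=\rho+z$. Since $H^2(v,\rho)\le|z|$,
\[
H(p,\rho)\le|z|^{1/2}+H(p,\bar y)+\big(Q^\circ+|z|+H^2(p,\bar y)\big)^{1/2}.
\]
Consequently
\begin{equation}\label{eq:point}
H^2(p,\rho)\le6H^2(p,\bar y)+6|z|+3Q^\circ.
\end{equation}
By Lemma~\ref{lem:excess}(b), $\E Q^\circ\le\Gamma+\eta\le49\Delta$. By Lemma~\ref{lem:walk}(b), $\sum_a\gamma_a\le1/\alpha$. Under the hypothesis on $\kappa$ we thus have $|z|\le\kappa/(\alpha k)$, which proves~\eqref{eq:pool}. For~\eqref{eq:indiv}, apply~\eqref{eq:point} to each singleton $\{a\}$, for which $|z|=\gamma_a$, and average over $a\in K$ before taking expectations. \qed
\end{proof}

\paragraph{Accurate beliefs.}
Suppose that each $a\in K$ holds her own $R^{(a)}\in[0,1]^m$, and that for each $j$ we have $|R^{(a)}_j-R_j|\le\epsilon$ except with probability $\delta$. This is the noise model of~\cite{DNOZ}, except that the beliefs may differ, may be biased, and are required only of $K$. Take $y_a=\Nm(R^{(a)})$. Normalizing $\sqrt R$ and $\sqrt{R^{(a)}}$ in $\ell_2$ gives $|R|H^2(p,y_a)\le4H^2(R,R^{(a)})$. If always $R_j\ge r_0$ for all $j$, the first term of~\eqref{eq:indiv} is therefore at most $24(\epsilon^2/r_0^2+\delta/r_0)$.

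\paragraph{Inaccurate but independent beliefs.}
Suppose that, given $R$, the $y_a$ are independent, have mean $p$, and lie within a factor $L$ of $p$ in each coordinate. Then we may take $\kappa=L^2$, and $\E H^2(p,\bar y)\le\E\chi^2(\bar y\|p)\le L/k$. For $k=n$, every equilibrium has error $O(L^2/(\alpha n))$, although each user's belief may have constant error.

\subsection{Truth-Telling with a Shared Belief}

When all users hold the same estimate $R'$ and $\epsilon=O(1/n)$, the gain from deviating from the truthful profile is bounded by $O(m^2/n)$ in~\cite{DNOZ}. A tighter bound governed by $\epsilon$ and the failure probability is conjectured there. The following is such a bound.

\begin{proposition}\label{prop:truth}
If all users post $\Nm(R')$, then no user can increase her utility $|R|u_i$ by more than $H^2(R,R')$, even if she knows $R$. In the noise model above, her ex ante gain is at most $m(\epsilon+\delta)$. If always $R_j\ge r_0$ for all $j$, it is at most $m(\epsilon^2/r_0+\delta)$.
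\end{proposition}
\begin{proof}
Let $q=\Nm(R')$ and $\Lambda=(\sum_j\sqrt{R_jq_j})^2$. We have $c_i=1$, $Y_i=(n-1)q$ and $|x_i|\le1$. By Cauchy--Schwarz, any action earns at most
\[
|R|-(n-1)\sum_j\frac{R_jq_j}{x_{ij}+(n-1)q_j}\le|R|-\frac{n-1}n\Lambda.
\]
Posting $q$ earns $\frac1n\sum_{j:q_j>0}R_j\ge\Lambda/n$. So the gain is at most $|R|-\Lambda$. This is the squared distance from $\sqrt R$ to the line spanned by $\sqrt q$, and that line contains $\sqrt{R'}$. For the last two claims, note that $(\sqrt{R_j}-\sqrt{R'_j})^2$ is at most $|R_j-R'_j|\le1$ and at most $(R_j-R'_j)^2/R_j$. \qed
\end{proof}

\section{Limits of Decodability}

\begin{theorem}\label{thm:lower}
In each case below there is a prior with $k$ informed users under which the stated equilibrium exists.
\begin{enumerate}
\item[(a)] For all $\alpha$ and $1\le k\le n$, with $m=2$: a pure Bayes--Nash equilibrium with error at least $\frac\alpha2(1-k/n)$.
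\item[(b)] For $\alpha\le1/5$, $k=1$ and all $n$, with $m=2$: a pure Bayes--Nash equilibrium with error at least $1/25$.
\item[(c)] For all $\alpha$, all $k\ge25$ and all $n\ge n_0(k,\alpha)$, with $m=nk+1$: an equilibrium in the sense of Definition~\ref{def:eq} with error at least $1/(5\sqrt k)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining it with Theorem~\ref{thm:main} gives the worst case up to absolute constants in two regimes.

\begin{corollary}
Consider the supremum of the error over all $m$, all priors with $k\ge2$ informed users, and all equilibria.
\begin{enumerate}
\item[(a)] If $k\ge\alpha^{-2}(1+\ln(1/\alpha))$, it is $\Theta(\alpha(1-k/n))$ for every $n\ge k$. The same holds for Bayes--Nash equilibria.
\item[(b)] If $k\ge\max\{25,1/\alpha\}$, it is $\Theta(\alpha+k^{-1/2})$ for all $n$ that are large enough in terms of $k$ and $\alpha$.
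\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}

Endorsements between users allow an informed minority to determine the reputation scores approximately, without being identified by the mechanism. The restart probability is the price of following someone else, and it limits the accuracy that equilibria can guarantee. Several questions remain. Our $k^{-1/2}$ lower bound uses correlation, and we do not know whether all Bayes--Nash equilibria with two informed users have error $O(\alpha)$. Our lower bounds concern the PageRank decoder, and another decoder might do better. Finally, like~\cite{DNOZ}, we take the set of users as fixed. A treatment of Sybil identities would require a cost of entry.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

For $\xi\in(0,1)$, replace the shares by $x_{ij}/(S_j+\xi^2)$. Since $x=(I-\beta W)^{-1}s$ is continuous in the profile, the users outside $B$ now play a game with compact strategy sets and continuous payoffs. By Glicksberg's theorem, every such game has a mixed Nash equilibrium. Fix one. In it, each user's true payoff is at least her modified payoff.

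Take any deviation of a user $i$, with resulting vector $x_i$. Mix it with the uniform endorsement of the servers, giving the latter weight $\xi$. By Lemma~\ref{lem:walk}(d), the new vector satisfies $x'_{ij}\ge\xi/m$ and $x'_{ij}\ge\tau x_{ij}$, where $\tau=(1-\xi)\alpha/(\alpha+\xi)$. Hence
\[
\frac{x'_{ij}}{c_ix'_{ij}+Y_{ij}+\xi^2}\ge\frac{\tau}{1+m\xi}\cdot\frac{x_{ij}}{c_ix_{ij}+Y_{ij}}.
\]
Her true payoff in the equilibrium is thus at least $\tau/(1+m\xi)$ times her true payoff from any deviation. This factor tends to $1$ as $\xi\to0$, and $u_i\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all three examples $|R|$ is constant, the users in $K$ observe $R$, and the others observe nothing. By Lemma~\ref{lem:walk} we need only consider deviations without loops.

In (a) and (b), nobody endorses an uninformed user $i$. So $c_i=1$, the vector $x_i$ is linear in her action, and her payoff is concave in it. Her action is then optimal if it uses only edges with the largest partial derivative.

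\paragraph{Part (a).}
Let $R=(\frac12,\frac12)$ with probability $\beta$, and let $R=\e_1$ or $R=\e_2$ with probability $\alpha/2$ each. Informed users post $R$, and the others post $(\frac12,\frac12)$. The informed users act optimally: this is clear in the last two states, and follows from Proposition~\ref{prop:truth} in the first.

Put $g_0=(n-1)/n^2$ and $g_1=(n+k-1)/(n+k)^2\le g_0$. For an uninformed user, $\partial u_i/\partial x_{ij}$ equals $g_0$ in the first state, $2g_1$ in state $\e_j$, and $0$ in the remaining state. The partial derivative of her payoff is therefore $\beta g_0+\alpha g_1$ for either server, and $\beta$ times this for an uninformed user. For an informed user it is $\beta(\beta g_0+2\alpha g_1)$. Since
\[
\beta g_0+\alpha g_1-\beta(\beta g_0+2\alpha g_1)=\alpha(\beta g_0+g_1-2\beta g_1)\ge0,
\]
her action is optimal. With probability $\alpha$, a server with $p_j=0$ has score $\mu/2$, and then $H^2(p,\rho)\ge\mu/2$.

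\paragraph{Part (b).}
Let $R$ be $(\frac9{10},\frac1{10})$ or $(\frac1{10},\frac9{10})$ with equal probability. User $1$ is informed and posts $y=(\frac34,\frac14)$ or $y=(\frac14,\frac34)$, respectively. Everyone else endorses only user $1$. Since $Y_1=0$, user $1$ has her largest possible share $1/c_1$ of both servers.

For $i\ne1$, the derivative $\partial u_i/\partial x_{ij}$ is $(c_1-\beta)/c_1^2$ times $p_j/y_j$. Up to this constant, the partial derivative of her payoff is $\E[p_j/y_j]=4/5$ for a server, $\beta\ge4/5$ for user $1$, and $\beta^2$ for any other user. So the profile is an equilibrium. Here $\rho=y$, and $H^2(p,y)=2-2(\sqrt{27/40}+\sqrt{1/40})>1/25$.

\paragraph{Part (c).}
Put $t=k^{-1/2}\le1/5$ and
\[
V=1+t,\qquad \epsilon=t/4,\qquad \delta=Vk^2/n,\qquad \nu=n-k.
\]
Below, $o(1)$ refers to $n\to\infty$ with $k$ and $\alpha$ fixed, and is uniform over deviations. There are $n$ blocks of $k$ servers, and one \emph{junk} server. The vector $R$ is the indicator of a uniformly random block $I$. The profile is drawn in one of two modes, chosen independently of $I$.
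\begin{itemize}
\item \emph{Ordinary mode}, with probability $1-\delta$. The informed users endorse only the junk server. The others post $(1-\epsilon)p+\epsilon\,\e_{\rm junk}$.
\item \emph{Rare mode}, with probability $\delta$. A server $j^*\in I$ is chosen uniformly, and the informed users endorse only $j^*$. The others are arranged in an independent, uniformly random directed cycle. Each gives weight $\beta$ to her successor and spreads weight $\alpha$ evenly over $I\setminus\{j^*\}$.
\end{itemize}
In the ordinary mode the junk server has score at least $\epsilon$. So the error is at least $(1-\delta)\epsilon\ge t/5$ for large $n$. Informed users have $n\E u_a=n\delta/k^2=V$, and the others have $n\E u_i\ge1-o(1)$. It remains to rule out deviations.

Write $x_i(I)=\sum_{j\in I}x_{ij}$, and similarly for other sets and vectors. In the ordinary mode, $Y_{ij}\ge(\nu-1)(1-\epsilon)/k$ for $j\in I$. As $\phi_{ij}\le x_{ij}/Y_{ij}$, any user has
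\begin{equation}\label{eq:ord}
nu_i\le(1+o(1))\,x_i(I)/(1-\epsilon)
\end{equation}
in that mode. In the rare mode, $Y_{ij}\ge\alpha(\nu-1)/k$ for $j\in I\setminus\{j^*\}$. Since $\delta=o(1)$, these servers contribute to $n\E u_i$ at most $o(1)$ times the largest value of $x_i(I\setminus\{j^*\})$. The server $j^*$ contributes $Vk$ times the mean of $\phi_{ij^*}$ in the rare mode.

\emph{Informed users.} Condition on $I$, and let $a\in K$ deviate to an action with weight $\theta$ on $K\setminus\{a\}$. In the ordinary mode $x_a(I)\le1-\theta$. In the rare mode $x_a(I\setminus\{j^*\})\le1-\theta$, and $z=x_{aj^*}$ has mean at most $\theta+(1-\theta)/k$. By concavity,
\[
\phi_{aj^*}=\frac z{z+k-1}\le\frac1k+\frac{(k-1)(z-1)}{k^2}.
\]
Hence, after the deviation,
\[
n\E[u_a\mid I]\le V+(1-\theta)\Big(\frac{1+o(1)}{1-\epsilon}-V\Big(1-\frac1k\Big)^2\Big).
\]
The last factor is negative for large $n$, because
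\[
(1+t)(1-t/4)(1-t^2)^2\ge1+3t/4-3t^2>1.
\]

\emph{Uninformed users.} Let $i\notin K$ deviate to an action with weight $\theta$ on $K$, and put $y=\beta\theta$. Her action does not depend on $I$, so $s_i(I)$ has mean at most $1/n$ in each mode. In the ordinary mode, $x_i(I)\le s_i(I)+(\beta-y)(1-\epsilon)$. By~\eqref{eq:ord}, this mode contributes at most $\beta-y+o(1)$.

In the rare mode, $Y_{ij^*}=k$ and $c_i=\sum_{\tau=0}^{\nu-1}\beta^{2\tau}=c-o(1)$, where $c=1/(1-\beta^2)\ge1/(2\alpha)$. Another uninformed user can reach $j^*$ only through $i$. Thus
\[
x_{ij^*}\le s_i(I)+y+\sum_{l\notin K\cup\{i\}}w_{il}h_{li}.
\]
Since the cycle is random, each of these $h_{li}$ has mean $(c_i-1)/(\nu-1)=o(1)$. So $x_{ij^*}$ has mean at most $y+o(1)$. By concavity of the share, and with $z=1+cy/k$,
\begin{align*}
n\E u_i&\le\beta-y+\frac{Vy}{1+cy/k}+o(1)
=\beta+\frac kc\Big(V+1-\frac Vz-z\Big)+o(1)\\
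&\le\beta+\frac kc\big(\sqrt V-1\big)^2+o(1)
\le\beta+\frac1{4c}+o(1)\le1-\frac\alpha2+o(1).
\end{align*}
For large $n$ this is less than her payoff without deviating. \qed

\end{document}
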